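\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vl}{\bm{\lambda}}
\newcommand{\vm}{\bm{\mu}}
\newcommand{\us}{\underline{s}}
\newcommand{\eps}{\varepsilon}

\title{Global convergence and sharp rates of an MM algorithm for nonparametric finite mixtures with dependent marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the MM algorithm that Levine (2025) proposed for nonparametric finite mixtures whose components have dependent marginals. The convergence theorem available for it states that some subsequence of the iterates approaches a local minimum of a negative smoothed log-likelihood. Under weaker assumptions, we prove that the entire sequence converges and that its limit is a global minimizer. The densities converge uniformly in relative error and, for fixed kernels, their limits do not depend on the starting point. We also determine the speed. Either convergence is geometric, or the error after $t$ steps has exact order $t^{-1}$ and the objective gap has exact order $t^{-2}$. A condition on the set of minimizers decides between the two cases, and both occur. The minimizer need not be unique, weights may tend to zero, and the population and sample versions are covered together. As a consequence, when all components share one kernel, they all converge geometrically to the same kernel density estimate.
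\end{abstract}

\section{Introduction}

Let the density of a $d$-dimensional observation be a finite mixture
\begin{equation}\label{model}
g(x)=\sum_{j=1}^m\lambda_jf_j(x),
\end{equation}
where $m$ is known and no parametric form is imposed on the $f_j$. When each $f_j$ is the product of its marginals, the model can be fitted by the maximum smoothed likelihood algorithm of \cite{LHC}; see also \cite{ZH}, and \cite{DLM} for statistical rates. Dependence between the marginals can be described by copulas, as in \cite{LM}, but the algorithm given there is not monotonic. Levine \cite{Levine} obtained a monotonic MM (majorization--minimization) algorithm by updating the joint densities $f_j$ directly, each with its own fixed smoothing kernel.

The main convergence result for that algorithm is Theorem 3.1 of \cite{Levine}. For Lipschitz kernels that are bounded away from zero on a compact domain, it states that a subsequence of the iterates converges to a local minimum of the objective functional. This leaves open whether the iterates themselves converge, which minimum they approach, and how quickly.

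Several related results are known. Subsequence arguments for other smoothed likelihood algorithms appear in \cite{LHC,SLS}. The nonlinear smoothing operator, its concavity, and convergence of the associated EM iteration for integral equations go back to \cite{EL,Egg}. The closest result for mixtures is due to Yu, Li and Qin \cite{YLQ}, who consider a finite sample with \emph{known} mixing proportions. They characterize the optimum as a fixed point and prove that the objective values converge to the optimal value. Convergence of their iterates requires a unique optimum, and no iteration rate is given. In the opposite situation, with known components and unknown weights, convergence of EM is classical \cite{CT}, and the objective gap is $O(1/t)$; see e.g.\ \cite{Zhao}.

For finite-dimensional multiplicative algorithms, the speed is known to depend on strict complementarity at the limit. This has been studied for the Arimoto--Blahut algorithm in \cite{NTHW} and for Bregman methods near an isolated solution in \cite{AIMM}. More recently, \cite{CS} proved convergence of entropic gradient iterates on polyhedra, with a linear rate under conditions that include strict complementarity. An alternative of the same form as ours, geometric convergence or exact order $1/t$, is proved in \cite{Holmes} for a fit computed by Tyler's iteration. These results concern other iterations. In ours, both the weights and the infinite-dimensional components move, and the objective loses control of $f_j$ when $\lambda_j$ tends to zero.

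Our main contribution is Theorem~\ref{main}. It replaces the subsequence by the whole sequence and the local minimum by a global one, describes all minimizers, and gives a necessary and sufficient condition for geometric convergence, together with the exact order when the condition fails. It requires no continuity of the kernels, and it includes Gaussian kernels on $\bR^d$ for every finite sample.

Section~\ref{algo} defines the algorithm and records its descent property. Section~\ref{conv} proves the main theorem, and then a weaker result for arbitrary bounded kernels. Section~\ref{examples} works out two examples, and Section~\ref{concl} discusses the implications and the remaining questions.

\section{Algorithm}\label{algo}

\subsection{General algorithm}

Let $P$ be a probability measure on $\cX\subset\bR^d$. The component densities are Lebesgue densities on a measurable set $\Omega\subset\bR^d$. For each $j$ we fix a measurable kernel $k_j:\cX\times\Omega\to[0,A]$, with $A<\infty$, such that
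\[
0<s_j(x):=\int_\Omega k_j(x,u)\,du\le1 .
\]
The setting of \cite{Levine} is $\cX=\Omega$, $dP=g\,dx$ and $k_j(x,u)=K_{j,H}(x-u)$, where $K_{j,H}$ is a kernel density with bandwidth matrix $H$. We allow $s_j<1$ because part of its mass may fall outside $\Omega$. For a density $f$, define the nonlinear smoother
\[
\cN_jf(x)=\exp\int_\Omega k_j(x,u)\log f(u)\,du ,
\]
with $0\log0=0$. Since $\log f\le f$, it takes values in $[0,e^A]$. Up to an additive constant, the objective of \cite{Levine} is
\begin{equation}\label{obj}
l(\vf,\vl)=-\int\log M\,dP,\qquad M=\sum_{j=1}^m\lambda_j\cN_jf_j .
\end{equation}
We call $M$ the \emph{smoothed mixture} of $(\vf,\vl)$. We minimize over all vectors of densities $\vf$ and all $\vl$ in the closed probability simplex $\Sigma$. Section~\ref{slow} shows that zero weights have to be admitted.

For a bounded function $p\ge0$ with $\int p\,dP>0$, put
\[
\sigma_j(p)=\int s_jp\,dP,\qquad \cR_jp(u)=\frac1{\sigma_j(p)}\int k_j(x,u)p(x)\,dP(x).
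\]
Thus $\cR_jp$ is a density on $\Omega$, unchanged when $p$ is multiplied by a positive constant. Starting from $(\vf^0,\vl^0)$, the algorithm repeats the following steps for $t=0,1,\ldots$
\begin{enumerate}
\item Compute $M^t=\sum_j\lambda_j^t\cN_jf_j^t$ and $w_j^t=\lambda_j^t\cN_jf_j^t/M^t$.
\item Update the weights:
\begin{equation}\label{lam}
\lambda_j^{t+1}=\int w_j^t\,dP=\lambda_j^tr_j^t,\qquad r_j^t:=\int\frac{\cN_jf_j^t}{M^t}\,dP .
\end{equation}
\item Update the densities:
\begin{equation}\label{den}
f_j^{t+1}=\cR_j\tilde w_j^t,\qquad \tilde w_j^t=\frac{\tilde\lambda_j^t\cN_jf_j^t}{\tilde M^t},\qquad \tilde M^t=\sum_i\tilde\lambda_i^t\cN_if_i^t .
\end{equation}
\end{enumerate}
Two choices of $\tilde\vl^t$ occur in \cite{Levine}. The \emph{simultaneous} version, $\tilde\vl^t=\vl^t$, is the subject of Lemma 2.1 there. The \emph{sequential} version, $\tilde\vl^t=\vl^{t+1}$, is the algorithm displayed in its equations (8)--(10). We treat both.

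Write $D(\cdot|\cdot)$ for the Kullback--Leibler divergence, between probability vectors, densities on $\Omega$, or densities with respect to $P$. We use two standard facts. By Fubini's theorem,
\begin{equation}\label{fub}
\int p\log\cN_jf\,dP=\sigma_j(p)\int(\cR_jp)\log f\,du\in[-\infty,\infty).
\end{equation}
For bounded $P$-densities $p,p'$ we have the data processing inequality
\begin{equation}\label{dpi}
\sigma_j(p)\,D(\cR_jp|\cR_jp')\le D(p|p').
\end{equation}
To check it when $s_j\le 1$, set $\sigma=\sigma_j(p)$ and $\sigma'=\sigma_j(p')$. The log-sum inequality gives
\[
\sigma D(\cR_jp|\cR_jp')+\sigma\log\frac\sigma{\sigma'}\le\int s_jp\log\frac p{p'}\,dP,\qquad
(1-\sigma)\log\frac{1-\sigma}{1-\sigma'}\le\int(1-s_j)p\log\frac p{p'}\,dP .
\]
Add these and drop the nonnegative divergence between $(\sigma,1-\sigma)$ and $(\sigma',1-\sigma')$.

Let $l_t=l(\vf^t,\vl^t)$ and $e_t=l_t-l_{t+1}$. The next lemma is the descent argument of \cite{LHC,Levine}, with the amount of descent retained.

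\begin{lemma}\label{descent}
Suppose that $\lambda_j^0>0$ and $\log\cN_jf_j^0\in L_1(P)$ for all $j$. In either version the same holds at every step, and
\[
e_t\ge D(\vl^{t+1}|\vl^t)+\sum_j\sigma_j(\tilde w_j^t)\,D(f_j^{t+1}|f_j^t).
\]
In particular $l_t$ decreases to a finite limit and $e_t\to0$.
\end{lemma}

\begin{proof}
Let $q_j=\cR_j1$. By Gibbs' inequality and \eqref{fub}, $\int q_j\log q_j\ge\int q_j\log f_j^0>-\infty$. If the hypotheses hold at step $t$, then $\lambda_j^{t+1}>0$ and $\log\tilde w_j^t\in L_1(P)$. Hence $D(q_j|f_j^{t+1})<\infty$ by \eqref{dpi}, and \eqref{fub} gives $\log\cN_jf_j^{t+1}\in L_1(P)$.

With $w_j=\lambda_j\cN_jf_j/M$, Jensen's inequality and \eqref{fub} give
\[
l(\vf,\vl)-l(\vf',\vl')\ge\sum_j\Big(\int w_j\,dP\Big)\log\frac{\lambda_j'}{\lambda_j}+\sum_j\sigma_j(w_j)\int(\cR_jw_j)\log\frac{f_j'}{f_j}\,du .
\]
Apply this once in the simultaneous version. In the sequential version, apply it to the two half-steps and add. Finally, $l\ge-A$.
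\end{proof}

\begin{remark}\label{reflect}
For even kernels, \eqref{den} is exactly the update printed in \cite{Levine}. Otherwise it differs by a reflection of the kernel, which is the form used in the descent proof there. The reflection cannot be omitted. For $m=1$, \eqref{fub} shows that $l$ is convex with unique minimizer $\cR_11$, and the unreflected update generally returns another density.
\end{remark}

\subsection{Copula parameters and the sample version}

The extended algorithm of \cite{Levine} builds the kernels from an initial fit and then holds them fixed. Its copula parameters are computed from the current densities and do not enter \eqref{lam} or \eqref{den}. Subject to Remark~\ref{reflect}, its weights and densities are therefore those defined above. The sample version is obtained by taking $P$ to be the empirical measure on $\cX=\{x_1,\ldots,x_n\}$. Integrals over $\Omega$ are assumed to be computed exactly.

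\section{Convergence of the weights and densities}\label{conv}

Our assumption on the kernels is the following.

\medskip\noindent
\textbf{Condition (K).} The $k_j$ are positive, and there are $\us>0$ and $b<\infty$ such that, for all $j$ and all $x,y\in\cX$,
\[
s_j(x)\ge\us,\qquad\int k_j(x,u)\,|\log k_j(x,u)|\,du\le b,\qquad\int\frac{k_j(x,u)^2}{k_j(y,u)}\,du\le b .
\]

Below, $|\cdot|$ is the $\ell_1$ norm of a vector and $\|\cdot\|$ is the norm of $L_2(P)$. We write $y\lesssim z$ for $y\le Cz$, and $y\asymp z$ if also $z\lesssim y$. Constants may depend on $P$, the kernels and the starting point, but never on $t$.

\begin{theorem}\label{main}
Assume (K). There are a function $M^*$ and densities $f_1^*,\ldots,f_m^*$, determined by $P$ and the kernels alone, with the following properties. Put
\[
\Lambda=\Big\{\vm\in\Sigma:\sum_j\mu_j\cN_jf_j^*=M^*\ \ P\text{-a.e.}\Big\},\qquad r_j^*=\int\frac{\cN_jf_j^*}{M^*}\,dP,
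\]
and call $j$ \emph{critical} if $r_j^*=1$ but $\mu_j=0$ for every $\vm\in\Lambda$.
\begin{enumerate}[(i)]
\item The functional $l$ attains its global minimum $l^*$. The minimizers are exactly the pairs $(\vf,\vl)$ with $\vl\in\Lambda$ and $f_j=f_j^*$ a.e.\ whenever $\lambda_j>0$.
\item Run either version of the algorithm from any point with $\lambda_j^0>0$ and $\inf_{\cX}\cN_jf_j^0>0$ for all $j$. Then there is $\vl^*\in\Lambda$, whose support contains that of every element of $\Lambda$, such that
\[
\eps_t:=|\vl^t-\vl^*|+\max_j\sup_{u\in\Omega}\Big|\log\frac{f_j^t(u)}{f_j^*(u)}\Big|\longrightarrow0 .
\]
\item If no index is critical, then $\eps_t+(l_t-l^*)=O(\gamma^t)$ for some $\gamma\in(0,1)$.
\item If some index is critical, then, for all large $t$,
\[
\eps_t\asymp|\vl^t-\vl^*|\asymp t^{-1},\qquad l_t-l^*\asymp t^{-2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In Theorem 3.1 of \cite{Levine}, $\Omega$ is compact, $0<a\le k_j\le A$, and $\log f_j^0\in L_1(\Omega)$. Then (K) holds with $\us=a\operatorname{vol}(\Omega)$ and $b=\max\{A/a,|\log a|,|\log A|\}$, and $\log\cN_jf_j^0\ge-A\int|\log f_j^0|$. Lipschitz continuity is not needed. Condition (K) also holds for Gaussian kernels on $\Omega=\bR^d$ when $\cX$ is bounded, because the last integral in (K) is $\exp\{(x-y)'H^{-1}(x-y)\}$. The $f_j^*$ are bounded, so $\eps_t\to0$ implies uniform and $L_1$ convergence of the densities.
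\end{remark}

The proof is divided into lemmas, in all of which the hypotheses of Theorem~\ref{main} are in force. The first three concern a single component. The next three identify the limit and bound the errors. Let $\delta(f,h)=\{\int(\sqrt f-\sqrt h)^2du\}^{1/2}$ be the Hellinger distance. From the definition of $\cR_j$,
\begin{equation}\label{lip}
\sup_\Omega|\log(\cR_jp/\cR_jp')|\le2\,\|\log(p/p')\|_{L_\infty(P)} .
\end{equation}

\begin{lemma}\label{bounds}
There is $\beta\ge e^A$ such that $\beta^{-1}\le\cN_jf\le\beta$ for $f=f_j^0$ and for every $f$ of the form $\cR_jp$. The set
\[
\cB_j=\{\cR_jp:\beta^{-2}\le p\le\beta^2\}
\]
is compact for $\delta$ and contains $f_j^t$ for $t\ge1$. Uniformly over $f,h\in\cB_j$,
\begin{equation}\label{equiv}
D(f|h)\asymp\int h\log^2\frac fh\asymp\int\frac{(f-h)^2}h\asymp\delta^2(f,h),\qquad\sup_{\cX}|\cN_jf-\cN_jh|\lesssim\delta(f,h).
\end{equation}
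\end{lemma}

\begin{proof}
Let $f=\cR_jp$, with $p$ normalized to be a $P$-density. As $\sigma_j(p)\le1$, Jensen's inequality gives $1/f(u)\le\int p(y)/k_j(y,u)\,dP(y)$. Therefore
\begin{equation}\label{chi}
\int k_j(x,u)^2/f(u)\,du\le b\qquad(x\in\cX).
\end{equation}
Since $\log z\le z$, we get $\int k_j\log(k_j/f)\,du\le b$, and so $\log\cN_jf\ge-2b$. This yields $\beta$. By induction, $f_j^{t+1}=\cR_j(\cN_jf_j^t/\tilde M^t)\in\cB_j$.

Any sequence with $\beta^{-2}\le p_n\le\beta^2$ has a subsequence converging weakly in $L_2(P)$ to some $p$ with the same bounds. Along it $\cR_jp_n\to\cR_jp$ pointwise, hence in $L_1$ by Scheff\'e's lemma, and hence for $\delta$.

For $f,h\in\cB_j$, \eqref{lip} puts $z=f/h$ in $[\beta^{-8},\beta^8]$. On this interval the functions $z\log z-z+1$, $\log^2z$, $(z-1)^2$ and $(\sqrt z-1)^2$ are comparable. Finally, Cauchy--Schwarz and \eqref{chi} give $|\log\cN_jf-\log\cN_jh|^2\le b\int h\log^2(f/h)$.
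\end{proof}

The following quantitative form of Jensen's inequality provides curvature in the densities. It does not involve the weights.

\begin{lemma}\label{jensen}
Let $p$ be a bounded $P$-density and $\phi=\cR_jp$. For every density $h$ on $\Omega$,
\[
1-D(\phi|h)\le\int p\,\frac{\cN_jh}{\cN_j\phi}\,dP\le1-c_0\,\delta^2(h,\phi),\qquad c_0=\frac{\us^2}{2(\us+b)} .
\]
\end{lemma}

\begin{proof}
Drop the index $j$ and write $\sigma=\sigma(p)\in[\us,1]$. The lower bound follows from $e^y\ge1+y$ and \eqref{fub}.

For the upper bound let $z=\sqrt{h/\phi}$. Then $\iint p(x)k(x,u)z(u)^2\,du\,dP(x)=\sigma$, so the quantities
\[
\bar z(x)=\frac1{s(x)}\int k(x,u)z(u)\,du,\qquad V(x)=\int k(x,u)\{z(u)-\bar z(x)\}^2du
\]
are finite for $p\,dP$-almost every $x$. Let $Z_x$ be a random variable that, with probability $s(x)$, equals $z(U)$ for $U$ drawn from $k(x,\cdot)/s(x)$, and otherwise equals $1$. Then
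\[
\frac{\cN h(x)}{\cN\phi(x)}=\exp(2\,\mathbb E\log Z_x)\le(\mathbb EZ_x)^2=\mathbb EZ_x^2-\operatorname{Var}Z_x\le\mathbb EZ_x^2-V(x).
\]
Since $\int p\,\mathbb EZ_x^2\,dP=\sigma+(1-\sigma)=1$, it remains to show that $\int pV\,dP\ge c_0\delta^2(h,\phi)$.

Cauchy--Schwarz and (K) give
\[
s(y)^2\{\bar z(y)-\bar z(x)\}^2=\Big(\int k(y,u)\{z(u)-\bar z(x)\}\,du\Big)^2\le bV(x).
\]
Consequently
\[
\sigma\int\phi\,\{z-\bar z(x)\}^2du=\int p(y)\big[V(y)+s(y)\{\bar z(y)-\bar z(x)\}^2\big]dP(y)\le\int pV\,dP+\frac b{\us}V(x).
\]
The integral on the left is at least the variance of $z$ under $\phi$, which is $1-(\int\sqrt{h\phi})^2\ge\delta^2(h,\phi)/2$. Integrating in $x$ against $p\,dP$ finishes the proof.
\end{proof}

Call a measurable function $M$ on $\cX$ \emph{admissible} if $\beta^{-1}\le M\le\beta$. All $M^t$ and $\tilde M^t$ are admissible. Define
\[
r_j(f,M)=\int\frac{\cN_jf}M\,dP,\qquad\bar r_j(M)=\sup_fr_j(f,M),\qquad G_j(f,M)=\cR_j\Big(\frac{\cN_jf}M\Big),
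\]
the supremum being over all densities. Then $r_j^t=r_j(f_j^t,M^t)$ and $f_j^{t+1}=G_j(f_j^t,\tilde M^t)$. For admissible $M,M'$,
\begin{equation}\label{rlip}
|\bar r_j(M)-\bar r_j(M')|\le\beta^3\|M-M'\| .
\end{equation}

\begin{lemma}\label{single}
For admissible $M$, the map $G_j(\cdot,M)$ has exactly one fixed point $\phi=\phi_j(M)$ in $\cB_j$. It is the unique maximizer of $r_j(\cdot,M)$ among all densities. There are $\kappa\in(0,1)$ and $C$ such that, uniformly over admissible $M,M'$ and $f\in\cB_j$, with $f^+=G_j(f,M')$,
\begin{align}
\bar r_j(M)-r_j(f,M)&\asymp\delta^2(f,\phi),\label{quad}\\
D(\phi|f^+)&\le\kappa D(\phi|f)+C\|M-M'\|^2,\label{contr}\\
\delta(f,\phi)&\lesssim\delta(f,f^+)+\|M-M'\|.\label{eb}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{bounds}, $r_j(\cdot,M)$ has a maximizer $\phi$ over $\cB_j$. Let $p$ be the $P$-density proportional to $\cN_j\phi/M$, so that $p\le\beta^4$, and let $\sigma=\sigma_j(p)$. For every density $h$,
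\begin{equation}\label{ratio}
\frac{r_j(h,M)}{r_j(\phi,M)}=\int p\,\frac{\cN_jh}{\cN_j\phi}\,dP .
\end{equation}
For $h=\cR_jp=G_j(\phi,M)\in\cB_j$, the right side is at least $1+\sigma D(h|\phi)$, by $e^y\ge1+y$ and \eqref{fub}. Hence $h=\phi$ a.e., and we replace $\phi$ by the version $h$, which is a fixed point. For any fixed point, Lemma~\ref{jensen} applies to \eqref{ratio} and shows that it is the unique maximizer among all densities. With \eqref{equiv}, the same lemma gives \eqref{quad}.

Next put $\xi=\cN_jf/\cN_j\phi-1$ and $\eta=M/M'-1$. Then $f^+=\cR_jp'$, where $p'=p(1+\xi)(1+\eta)/Z$ and $Z$ normalizes $p'$. Using \eqref{dpi}, \eqref{fub} and $\log Z\le Z-1$, and then Lemma~\ref{jensen} and \eqref{equiv}, we get
\begin{align*}
\sigma D(\phi|f^+)\le D(p|p')&\le\sigma D(\phi|f)+\int p\,\{\xi+\xi\eta+\eta-\log(1+\eta)\}\,dP\\
&\le\sigma D(\phi|f)-c_0\delta^2(f,\phi)+C\delta(f,\phi)\|M-M'\|+C\|M-M'\|^2 .
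\end{align*}
Young's inequality absorbs the cross term at the cost of halving $c_0$. Since $\us\le\sigma\le1$ and $\delta^2(f,\phi)\asymp D(\phi|f)$, this proves \eqref{contr}.

Finally, $\int f\log(f^+/f)\le0$, so Cauchy--Schwarz and \eqref{equiv} give
\[
D(\phi|f)-D(\phi|f^+)\le\int(\phi-f)\log(f^+/f)\lesssim\delta(f,\phi)\,\delta(f,f^+).
\]
By \eqref{contr}, the left side is at least $(1-\kappa)D(\phi|f)-C\|M-M'\|^2$. This proves \eqref{eb}.
\end{proof}

The contraction factor in \eqref{contr} does not depend on $\lambda_j$. We can therefore follow a component even while its weight disappears, and this is what excludes non-optimal limits on the boundary of $\Sigma$. In the next proof, the device of counting cluster points by their supports comes from the analysis of EM in tomography \cite{LC}.

\begin{lemma}\label{limit}
The sequence $M^t$ converges in $L_2(P)$ to an admissible $M^*$. With $f_j^*=\phi_j(M^*)$, we have $\delta(f_j^t,f_j^*)\to0$ and $r_j^t\to r_j^*=\bar r_j(M^*)\le1$ for every $j$. Every cluster point of $\vl^t$ lies in $\Lambda$, and Theorem~\ref{main}(i) holds.
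\end{lemma}

\begin{proof}
We have $r_j^t\in[\beta^{-2},\beta^2]$, $\sigma_j(\tilde w_j^t)\ge\us\beta^{-4}\lambda_j^t$, and $D(\vl^{t+1}|\vl^t)=\sum_j\lambda_j^t(r_j^t\log r_j^t-r_j^t+1)$. For $t\ge1$, Lemmas~\ref{descent} and~\ref{bounds} therefore give
\[
\sum_j\lambda_j^t\{(r_j^t-1)^2+\delta^2(f_j^t,f_j^{t+1})\}\lesssim e_t .
\]
By Cauchy--Schwarz and \eqref{equiv}, it follows that
\begin{equation}\label{steps}
|\vl^{t+1}-\vl^t|+\|\tilde M^t-M^t\|+\|M^{t+1}-M^t\|\lesssim\sqrt{e_t}\to0 .
\end{equation}
Applying \eqref{quad} and \eqref{eb} with $M=M^t$ and $M'=\tilde M^t$, we obtain
\begin{equation}\label{suff}
\sum_j\lambda_j^t(r_j^t-1)^2+\sum_j\lambda_j^t\{\bar r_j(M^t)-r_j^t\}\lesssim e_t ,
\end{equation}
where every summand is nonnegative.

For $t\ge 1$ the iterates lie in the compact set $\prod_j\cB_j\times\Sigma$. Let $(\vf,\vl)$ be a cluster point, with smoothed mixture $M$. Passing to the limit in \eqref{suff} shows that $\bar r_j(M)=1$ whenever $\lambda_j>0$. Suppose that $(\vf',\vl')$ is another cluster point, with smoothed mixture $M'$, and that $\vl'$ has the same support as $\vl$. Then $\int M'/M\,dP=\sum_j\lambda_j'r_j(f_j',M)\le1$, and symmetrically $\int M/M'\,dP\le1$. Adding gives $\int(M-M')^2/(MM')\,dP\le0$, so $M=M'$ a.e.

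Thus the relatively compact sequence $M^t$ has finitely many cluster points in $L_2(P)$. Its increments tend to zero, so it converges to some admissible $M^*$, and so does $\tilde M^t$. By \eqref{contr},
\begin{equation}\label{forced}
D(f_j^*|f_j^{t+1})\le\kappa D(f_j^*|f_j^t)+C\|\tilde M^t-M^*\|^2 .
\end{equation}
Hence $\delta(f_j^t,f_j^*)\to0$ and $r_j^t\to r_j^*=\bar r_j(M^*)$ for every $j$. If $r_j^*>1$, then \eqref{lam} would make the positive sequence $\lambda_j^t$ unbounded. So $r_j^*\le1$. Passing to the limit in the definition of $M^t$ shows that the cluster points of $\vl^t$ lie in $\Lambda$, which is therefore nonempty.

Let $\psi(y)=y-1-\log y\ge0$. For any pair $(\vf,\vl)$, with smoothed mixture $M$, and any admissible $M^\circ$,
\begin{equation}\label{identity}
l(\vf,\vl)+\int\log M^\circ\,dP=\int\psi(M/M^\circ)\,dP+\sum_j\lambda_j\{1-r_j(f_j,M^\circ)\}.
\end{equation}
For $M^\circ=M^*$, all terms on the right are nonnegative. The left side vanishes for the pairs listed in (i), so these are global minimizers and $l^*=-\int\log M^*dP$. Conversely, at a minimizer every term vanishes. Then $M=M^*$ a.e., and Lemma~\ref{single} gives $f_j=f_j^*$ whenever $\lambda_j>0$. This proves (i). It also shows that $M^*$, and with it every $f_j^*$, is independent of the starting point and of the version.
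\end{proof}

To obtain rates without uniqueness we use an error bound for polyhedra, in the tradition of \cite{LT}; see also \cite{CS}. We state it for reference.

\begin{theorem}[Hoffman \cite{Hoffman}]\label{hoffman}
For every real matrix $Q$ there is a constant $C_Q$ with the following property. If $c$ is any vector for which $\{y:Qy\le c\}$ is nonempty, then every vector $y_0$ is within distance $C_Q|(Qy_0-c)_+|$ of this set.
\end{theorem}

We also need an elementary fact about sequences $x_t\ge0$ and $y_t>0$, which follows by considering $x_t/y_t$:
\begin{equation}\label{rec}
x_{t+1}\le\kappa'x_t+Cy_t\ \text{ for large }t,\quad\liminf_t\frac{y_{t+1}}{y_t}>\kappa'\ge 0\quad\Longrightarrow\quad x_t=O(y_t).
\end{equation}
For the rest of the proof, $t$ is sufficiently large. Put
\[
a_j=\cN_jf_j^*,\qquad\Delta_t=l_t-l^*,\qquad E_t=\Delta_t+\sum_j\delta^2(f_j^t,f_j^*).
\]
Let $S$ be the union of the supports of the elements of $\Lambda$, let $I=\{j:r_j^*<1\}$, and let $J$ be the set of critical indices. For $\vm\in\Lambda$ we have $\sum_j\mu_jr_j^*=1$, so $r_j^*=1$ on $S$. Hence $S$, $I$ and $J$ partition $\{1,\ldots,m\}$.

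\begin{lemma}\label{gap}
There are $\vm^t\in\Lambda$ with $\mu_j^t\le2\lambda_j^t$ for all $j$ and $|\vm^t-\vl^t|\lesssim\sqrt{\Delta_t}$. They satisfy
\begin{equation}\label{upper}
\Delta_t\le Ce_t+\sum_j(\mu_j^t-\lambda_j^t)(r_j^t-1).
\end{equation}
Moreover, $E_t=O(t^{-2})$.
\end{lemma}

\begin{proof}
By \eqref{identity} and \eqref{quad},
\begin{equation}\label{growth}
\Delta_t\asymp\|M^t-M^*\|^2+\sum_j\lambda_j^t\delta^2(f_j^t,f_j^*)+\sum_{j\in I}\lambda_j^t .
\end{equation}
With \eqref{equiv} this gives $\|\sum_j\lambda_j^ta_j-M^*\|\lesssim\sqrt{\Delta_t}$. Consider the system
\[
\sum_j\mu_ja_j=M^*,\qquad\vm\in\Sigma,\qquad\mu_j\le2\lambda_j^t\quad(1\le j\le m).
\]
In a basis of the span of the $a_j$ in $L_2(P)$, it is a finite system of linear inequalities whose matrix does not depend on $t$. It is feasible for all large $t$. Otherwise there would be a subsequence of infeasible times along which $\vl^t$ converges to some $\vm\in\Lambda$, and this $\vm$ would eventually be feasible. The vector $\vl^t$ can violate only the first equation, and does so by $O(\sqrt{\Delta_t})$. Theorem~\ref{hoffman} now supplies $\vm^t$.

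Since $\log y\le y-1$,
\[
\Delta_t=\int\log\frac{M^*}{M^t}\,dP\le\sum_j\mu_j^t\{r_j(f_j^*,M^t)-1\}\le\sum_j\mu_j^t\{\bar r_j(M^t)-r_j^t\}+\sum_j\mu_j^t(r_j^t-1).
\]
The first sum on the right is $O(e_t)$, by \eqref{suff} and $\mu_j^t\le2\lambda_j^t$. As $\sum_j\lambda_j^t(r_j^t-1)=0$, we obtain \eqref{upper}.

The constraint $0\le\mu_j^t\le2\lambda_j^t$ also gives $|\mu_j^t-\lambda_j^t|\le\lambda_j^t$, and so
\[
\sum_j(\mu_j^t-\lambda_j^t)^2/\lambda_j^t\le|\vm^t-\vl^t|\lesssim\sqrt{\Delta_t}.
\]
Cauchy--Schwarz in \eqref{upper}, together with \eqref{suff}, yields $\Delta_t\lesssim e_t+\Delta_t^{1/4}e_t^{1/2}$. Since $e_t\le\Delta_t\le\Delta_0$, it follows that $e_t\gtrsim\Delta_t^{3/2}$. If $\Delta_t$ ever vanishes, it stays zero. Otherwise
\[
\Delta_{t+1}^{-1/2}-\Delta_t^{-1/2}\ge\tfrac12e_t\Delta_t^{-3/2}\gtrsim1 .
\]
In both cases $\Delta_t=O(t^{-2})$. Finally, \eqref{steps}, \eqref{forced} and \eqref{growth} give
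\begin{equation}\label{forced2}
D(f_j^*|f_j^{t+1})\le\kappa D(f_j^*|f_j^t)+C\Delta_t ,
\end{equation}
and $E_t=O(t^{-2})$ follows from \eqref{rec} and \eqref{equiv}.
\end{proof}

The weights could still drift along $\Lambda$. The next lemma shows that this drift is of second order.

\begin{lemma}\label{weights}
The sequence $\vl^t$ converges to some $\vl^*\in\Lambda$ with support $S$. With $F_t=\sqrt{E_t}+\sum_{n\ge t}E_n$, we have $\eps_{t+1}\lesssim F_t+F_{t+1}$. In particular $\eps_t=O(1/t)$.
\end{lemma}

\begin{proof}
Let $\eta_t=M^*/M^t-1$, so that $\|\eta_t\|^2\lesssim\Delta_t$. Write
\[
r_j^t=r_j(f_j^t,M^*)+\int\frac{a_j\eta_t}{M^*}\,dP+\int\frac{(\cN_jf_j^t-a_j)\eta_t}{M^*}\,dP .
\]
The first term is $r_j^*+O(E_t)$ by \eqref{quad}, and the last is $O(E_t)$ by \eqref{equiv}. Hence
\begin{equation}\label{expand}
|r_j^t-1|\lesssim\sqrt{E_t},\qquad\log\frac{\lambda_j^{t+1}}{\lambda_j^t}=\int\frac{a_j\eta_t}{M^*}\,dP+O(E_t)\qquad(j\in S\cup J).
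\end{equation}
Also $\int\eta_t\,dP=\Delta_t+\int\psi(1+\eta_t)\,dP=O(\Delta_t)$. For each $\vm\in\Lambda$, the increments of $\sum_j\mu_j\log\lambda_j^t$ are therefore $\int\eta_t\,dP+O(E_t)=O(E_t)$. They are summable, so this sequence has a finite limit.

Every term $\mu_j\log\lambda_j^t$ is nonpositive, so $\inf_t\lambda_j^t>0$ for $j\in S$. Now take for $\vm$ a cluster point $\vl^*$ of $\vl^t$. Then $D(\vl^*|\vl^t)$ converges, and it tends to zero along a subsequence. Thus $\vl^t\to\vl^*$, and the support of $\vl^*$ is $S$.

For the rate, fix a large $t$ and let $v=\vm^t-\vl^*$. This vector is supported on $S$ and satisfies $\sum_jv_ja_j=0$. Multiply the expansion in \eqref{expand} by $v_j$, and sum over $j\in S$ and over all times $n\ge t$. The first-order terms cancel, leaving
\[
\Big|\sum_{j\in S}v_j\log\frac{\lambda_j^t}{\lambda_j^*}\Big|\lesssim|v|\sum_{n\ge t}E_n .
\]
On $(0,1]$ we have $(x-y)^2\le(x-y)\log(x/y)$, and $|\log(\mu_j^t/\lambda_j^t)|\lesssim\sqrt{\Delta_t}$ for $j\in S$. It follows that
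\[
|v|^2\lesssim\sum_{j\in S}v_j\log\frac{\mu_j^t}{\lambda_j^t}+\sum_{j\in S}v_j\log\frac{\lambda_j^t}{\lambda_j^*}\lesssim|v|F_t .
\]
Hence $|\vl^t-\vl^*|\le|\vl^t-\vm^t|+|v|\lesssim F_t$. Lastly, apply \eqref{lip} to $f_j^{t+1}=\cR_j(\cN_jf_j^t/\tilde M^t)$ and $f_j^*=\cR_j(a_j/M^*)$. Since $M^*=\sum_i\lambda_i^*a_i$ a.e., \eqref{equiv} gives
\[
\sup_\Omega|\log(f_j^{t+1}/f_j^*)|\lesssim\sqrt{E_t}+|\tilde\vl^t-\vl^*|\lesssim F_t+F_{t+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Parts (i) and (ii) are contained in Lemmas~\ref{limit} and~\ref{weights}. For the others, let $\tau_t=\sum_{j\in J}\lambda_j^t$ and return to \eqref{upper}.

For $j\in S$, the weight $\lambda_j^t$ is bounded below, so $(\mu_j^t-\lambda_j^t)^2/\lambda_j^t\lesssim\Delta_t$. For $j\in I$, this quotient equals $\lambda_j^t$, which is $O(\Delta_t)$ by \eqref{growth}. By Cauchy--Schwarz and \eqref{suff}, the indices in $S\cup I$ contribute at most $C\sqrt{\Delta_te_t}$ to \eqref{upper}. The critical indices contribute
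\[
\sum_{j\in J}\lambda_j^t\{\bar r_j(M^*)-\bar r_j(M^t)\}+\sum_{j\in J}\lambda_j^t\{\bar r_j(M^t)-r_j^t\}\lesssim\tau_t\sqrt{\Delta_t}+e_t ,
\]
by \eqref{rlip}, \eqref{growth} and \eqref{suff}. Young's inequality now gives $\Delta_t\le C_1(e_t+\tau_t^2)$ for some $C_1>1$, that is,
\begin{equation}\label{key}
\Delta_{t+1}\le(1-1/C_1)\Delta_t+\tau_t^2 .
\end{equation}

If $J$ is empty, then $\Delta_t$ decays geometrically. So does $E_t$, by \eqref{forced2}, and then so does $\eps_t$, by Lemma~\ref{weights}. This is (iii).

If $J$ is not empty, then $\tau_t>0$, and $\tau_{t+1}/\tau_t\to1$ because $r_j^t\to1$ on $J$. Apply \eqref{rec} with $y_t=\tau_t^2$, first to \eqref{key} and then to \eqref{forced2}, to get $E_t\lesssim\tau_t^2$. By \eqref{expand}, $\tau_{t+1}\ge\tau_t(1-C\tau_t)$. Since $\tau_t\to0$, eventually $1/\tau_{t+1}\le1/\tau_t+2C$, and hence $\tau_t\gtrsim1/t$. Both $\vm^t$ and $\vl^*$ vanish on $J$, so
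\[
t^{-1}\lesssim\tau_t\le|\vl^t-\vm^t|\lesssim\sqrt{\Delta_t}\lesssim t^{-1},\qquad t^{-1}\lesssim\tau_t\le|\vl^t-\vl^*|\le\eps_t\lesssim t^{-1}.
\]
This is (iv).
\end{proof}

The case of compactly supported kernels on a non-compact domain is also discussed in \cite{Levine}, and there (K) can fail. For the simultaneous version, global optimality holds for all the bounded kernels of Section~\ref{algo}, with an explicit bound. The argument adapts the five-point inequality of Csisz\'ar and Tusn\'ady \cite{CT}; compare \cite{Egg,Zhao}.

\begin{theorem}\label{general}
Run the simultaneous version under the hypotheses of Lemma~\ref{descent}, without assuming (K). Then $l$ attains its global minimum $l^*$, and
\[
l_t-l^*\le\frac1t\int\max_j\log\frac1{w_j^0}\,dP<\infty\qquad(t\ge1).
\]
Every subsequence has a further subsequence along which the weights converge and the densities with positive limiting weight converge in $L_1$. Every such limit is a global minimizer. If $P$ has finite support, the entire sequence converges in this sense.
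\end{theorem}

\begin{proof}
Take any $(\mathbf h,\vm)$ with finite objective and smoothed mixture $M$. Put
\[
v_j=\frac{\mu_j\cN_jh_j}M,\qquad\nu_j=\int v_j\,dP,\qquad U_t=\sum_j\int v_j\log\frac{v_j}{w_j^t}\,dP\in[0,\infty),
\]
where sums run over the $j$ with $\nu_j>0$. By \eqref{fub}, Gibbs' inequality and \eqref{dpi}, in that order,
\begin{align*}
U_{t+1}+l_{t+1}-l(\mathbf h,\vm)&=\sum_j\nu_j\log\frac{\mu_j}{\lambda_j^{t+1}}+\sum_j\sigma_j(v_j)\int(\cR_jv_j)\log\frac{h_j}{f_j^{t+1}}\\
&\le D(\bm\nu|\vl^{t+1})+\sum_j\sigma_j(v_j)D(\cR_jv_j|\cR_jw_j^t)\\
&\le D(\bm\nu|\vl^{t+1})+\sum_j\nu_jD\big(v_j/\nu_j\,\big|\,w_j^t/\lambda_j^{t+1}\big)=U_t .
\end{align*}
Summing and using monotonicity gives $t\{l_t-l(\mathbf h,\vm)\}\le U_0\le\int\max_j\log(1/w_j^0)\,dP$. This proves the bound with $l^*=\inf l$.

From any subsequence, extract one along which each $w_j^{t-1}$ converges weakly in $L_2(P)$ to some $w_j$. Then $\lambda_j^t\to\lambda_j=\int w_j\,dP$. If $\lambda_j>0$, the $f_j^t$ are uniformly bounded along this subsequence and converge to $f_j=\cR_jw_j$ pointwise, hence in $L_1$. If $\lambda_j=0$, choose $f_j$ arbitrarily. Fatou's lemma in the first case, and the bound $\cN_jf_j^t\le e^A$ in the second, give
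\begin{equation}\label{usc}
\limsup\lambda_j^t\cN_jf_j^t(x)\le\lambda_j\cN_jf_j(x).
\end{equation}
A second use of Fatou's lemma gives $l(\vf,\vl)\le\lim l_t=l^*$.

If $P$ has finite support, take $(\mathbf h,\vm)$ to be this minimizer. Since $l_t\to l(\vf,\vl)$, \eqref{usc} forces $\lambda_j^t\cN_jf_j^t\to\lambda_j\cN_jf_j$ at every atom along the subsequence, so $U_t\to0$ along it. But $U_t$ is now nonincreasing. Hence $U_t\to0$, and $w_j^t\to v_j$ at every atom along the entire sequence. The last assertion follows from \eqref{lam} and \eqref{den}.
\end{proof}

\section{Examples}\label{examples}

Both examples use the following consequence of \eqref{identity}. If a pair $(\vf,\vl)$ has an admissible smoothed mixture $M$ with $\bar r_j(M)\le1$ for all $j$, then it is a global minimizer and $M=M^*$ a.e.

\subsection{A common kernel}

\begin{corollary}\label{collapse}
Under the hypotheses of Theorem~\ref{main}, suppose that $k_1=\cdots=k_m$. Then every $f_j^t$ converges geometrically, uniformly in relative error, to the same density $q=\cR_11$.
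\end{corollary}

\begin{proof}
The pair with $f_1=\cdots=f_m=q$ and arbitrary weights has smoothed mixture $M=\cN_1q$. Since $G_j(q,M)=\cR_j1=q$, Lemma~\ref{single} gives $\phi_j(M)=q$ and $\bar r_j(M)=1$. Thus $M^*=M$, $f_j^*=q$ and $\Lambda=\Sigma$. No index is critical.
\end{proof}

For a sample and a common Gaussian kernel on $\bR^d$, the limit is $q(u)=n^{-1}\sum_iK_H(x_i-u)$, the kernel density estimate of the pooled data. This is so however well the clusters are separated at the start.

\subsection{A vanishing weight and slow convergence}\label{slow}

Let $m=2$, $\cX=\Omega=[-1,1]$ and $dP=\frac14(2+\cos\pi x)\,dx$. For $0<\theta<1/2$, set
\[
K_1(v)=\theta/2,\qquad K_2(v)=(2+\cos\pi v)/16\qquad(|v|\le2).
\]
Both functions have mass less than one, so they extend to even Lipschitz densities on $\bR$. The kernels $k_j(x,u)=K_j(x-u)$ satisfy the assumptions of Theorem 3.1 of \cite{Levine}.

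Here $\cR_1p\equiv1/2$ for every $p$, and $\cN_1(1/2)\equiv2^{-\theta}$. Let $\phi=\phi_2(1)$ and $\varrho=\bar r_2(1)$; neither depends on $\theta$. Since $s_2\equiv1/4$, testing with the uniform density gives $\varrho\ge2^{-1/4}$. Every $\cR_2p$ is at most $3/4$, so $\varrho\le(3/4)^{1/4}$. Therefore
\[
\theta_c:=-\log_2\varrho\in(0,1/4].
\]
Let $\theta\le\theta_c$. The constant $M=2^{-\theta}$ is the smoothed mixture for $\vl=(1,0)$ and $f_1\equiv1/2$. It satisfies $\bar r_1(M)=1$ and $\bar r_2(M)=2^{\theta-\theta_c}\le1$. Hence $M^*=2^{-\theta}$, $f_2^*=\phi$ and $r_2^*=2^{\theta-\theta_c}$.

The function $\cN_2\phi$ is not constant. If it were, the fixed point equation would give $\phi=\cR_21=(8+\cos\pi u)/16$. But for this density
\[
\log\cN_2\phi(x)=\text{const}+\frac{\cos\pi x}{16}\int_{-1}^1\cos(\pi u)\log\Big(1+\frac{\cos\pi u}8\Big)du ,
\]
and the integral is positive. It follows that $\Lambda=\{(1,0)\}$.

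For $\theta<\theta_c$ no index is critical, and $\lambda_2^t\to0$ geometrically. For $\theta=\theta_c$ the second index is critical, so $\lambda_2^t\asymp t^{-1}$ and $l_t-l^*\asymp t^{-2}$. Both cases of Theorem~\ref{main} thus occur within the setting of \cite{Levine}. The example also shows that the weights need not stay bounded away from zero, contrary to a step in the proof given there.

\section{Conclusion}\label{concl}

Under (K), both versions of the algorithm converge to a global minimizer. Whether they do so geometrically or at order $1/t$ depends only on $P$ and the kernels. The limiting densities also depend only on these. If the kernels are built from an initial clustering, then that clustering affects the limiting densities solely through the kernels. Corollary~\ref{collapse} shows that the global minimizer need not be close to the true components of \eqref{model}. With a common kernel, any separation of the components is transient, which makes the choice of kernels and of the stopping time a statistical question worth studying.

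Two questions about convergence remain. The constants in Theorem~\ref{main} are not claimed to be uniform in the bandwidth, and it would be useful to know how they behave as it shrinks. Without (K), we have treated only the simultaneous version, and have proved convergence of its entire sequence only when $P$ has finite support.

\end{document}
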